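# Filling In Masked Brackets Is as Hard as Context-Free Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Two self-attention layers can generate $\mathsf{Dyck}_k$, the language of nested brackets of $k$ types, from left to right. Masked language models and masked diffusion models must instead predict tokens anywhere in a partly hidden string. We prove that this changes the complexity of the language. With two bracket types and every seventh token masked, filling in is as hard as recognizing any context-free language. Bounding the depth by $D$ helps only up to a point: a hard-attention network fills in $\mathsf{Dyck}_{k,D}$ whenever $D\le3$, but the task is $\mathsf{NC}^1$-complete for $D\ge4$ and $k\ge6$. Under independent random masks and for $k\ge4$, there is a sharp threshold at masking rate $1/2$. Above it, a window of $O(\log n)$ tokens suffices. At every positive rate below it, the task again captures all context-free languages. The resulting lower bounds are unconditional for hard attention, and hold for constant-depth, log-precision soft attention unless $\mathsf{TC}^0=\mathsf{NC}^1$.

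## 1 Introduction

Bracket languages are the standard test of whether Transformers can process hierarchy. The usual justification is the theorem of Chomsky and Schützenberger (1963), which builds every context-free language from a Dyck language, a regular language and a homomorphism. After Hahn (2020) proved limitations on this test, Yao et al. (2021) showed how self-attention can pass it. Two layers generate $\mathsf{Dyck}_{k,D}$ for every depth bound $D$, and even $\mathsf{Dyck}_k$ when the length is supplied.

Their network computes depths by counting, so it needs to see which tokens open and which close. BERT (Devlin et al., 2019) and masked diffusion models hide some of that information. Consider the fragment

$$(\quad ?\quad ]$$

The hidden token either closes the round bracket or opens the square one. The whole fragment therefore acts as `]` or as `(`, and the right choice may depend on other masks far away.

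Can self-attention still process hierarchy when it has to fill in such blanks? We show that these binary choices simulate every context-free grammar. Masking alone supplies the power that the Chomsky–Schützenberger theorem obtains from a regular language and a homomorphism.

We then study two natural relaxations and find a sharp boundary for each. The first is bounded depth, motivated by the observation that center embedding in natural language rarely exceeds depth three (Karlsson, 2007). Three turns out to be the largest depth at which hard attention can fill in brackets for every vocabulary. The second is random masking, as used in training. Here the problem stays hard at every positive rate below $1/2$, including BERT's 15%, and becomes local above $1/2$.

## 2 Related work

Constant-depth hard-attention networks lie in $\mathsf{AC}^0$ (Hao et al., 2022), and log-precision soft-attention networks lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023). These bounds give hard context-free languages, such as Boolean formula evaluation, which are already hard without masks. Jerad et al. (2026) recognize all context-free languages using logarithmically many loops and polynomial padding. Our results put Dyck languages among the hardest cases once tokens are hidden.

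Kim et al. (2025) show that masked prediction can be harder than next-token prediction, using planted constraint problems and a conjecture from statistical physics. Jiang et al. (2026) prove parity-based lower bounds for diffusion sampling. Mündler et al. (2026) enforce grammars during diffusion decoding by a general completability test. We obtain hardness for plain brackets and locate where it begins.

Our first construction builds on the idea behind Greibach's (1973) hardest context-free language: simulate a normal-form grammar on a stack of brackets. Her language has extra syntax for choosing among lists of bracket words, as does the Dyck selection problem of Nogami et al. (2026). We must create these choices from a single wildcard. The positive result for depth three uses the connection between hard attention and star-free languages (Yang et al., 2024).

## 3 Preliminaries

### 3.1 Dyck Languages

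For a type $a\in[k]$, the opener $a$ pushes $a$ on a stack, and the closer $\bar a$ pops it. Popping fails if the top is not $a$. Stacks are written from bottom to top. Thus $U=u_1\cdots u_m$ pushes $U$, and $\overline U=\bar u_m\cdots\bar u_1$ pops it.

$\mathsf{Dyck}_k$ consists of the *balanced* words, which take the empty stack to itself. $\mathsf{Dyck}_{k,D}$ also requires the height never to exceed $D$. Matched positions form non-crossing *arcs*. We leave start and end tokens implicit.

### 3.2 Self-attention Networks

Networks have a constant number of layers, and heads may look left, right or both ways. For lower bounds, weights and positional encodings may depend arbitrarily on the length $n$. All circuit classes are nonuniform.

**Hard attention.** Each of constantly many heads selects one position. At any precision, such networks are in $\mathsf{AC}^0$ (Hao et al., 2022). Hence they cannot compute parity, even on two thirds of all inputs (Håstad, 1986).

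**Soft attention.** We allow polynomial width and constant-depth feed-forward blocks. Scalars are $O(\log n)$-bit fixed-point numbers, and sums are computed exactly before rounding. Such networks are in $\mathsf{TC}^0$, which contains iterated addition and every function of $O(\log n)$ bits (cf. Merrill and Sabharwal, 2023).

### 3.3 Filling In

A *masked word* may contain the symbol $?$, which stands for exactly one bracket. A *completion* replaces the masks so that the result is in the language. A bracket is *valid* at a mask if some completion puts it there. We adapt the definition of generation used by Hewitt et al. (2020) and Yao et al. (2021).

**Definition 3.1.** A model $f$ *fills in* a language if, for some $\epsilon>0$, every completable $x$ and every masked position $i$ satisfy
$$f(\sigma\mid x,i)\ge\epsilon\iff \sigma\text{ is valid at }i.$$

## 4 Theoretical Results

We state the results here. Section 5 gives the main constructions, and Appendices A–C complete the proofs.

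**Theorem 4.1 (A hardest context-free language).** For every context-free $L\subseteq\Sigma^+$, there are a homomorphism $h$ into masked words over two bracket types, and masked words $u,v$, such that for all $w\in\Sigma^+$:

1. $w\in L$ if and only if $h(w)u$ is completable in $\mathsf{Dyck}_2$.
2. $h(w)v$ is always completable, and $w\in L$ if and only if an opener is valid at one fixed mask of $v$.

All $h(a)$ have the same length. In both words, the masks are exactly the positions congruent to $4$ modulo $7$.

**Theorem 4.2 (Depth threshold).**

1. If $D\le3$ or $k=1$, a hard-attention network fills in $\mathsf{Dyck}_{k,D}$. It uses the positional encoding $(i/n,\ i\bmod2)$ and $O(\log n)$ precision. Its depth and width depend only on $k$ and $D$.
2. Filling in $\mathsf{Dyck}_{k,D}$ is $\mathsf{NC}^1$-complete if $k\ge6$ and $D\ge4$. The same holds if $k\ge2$ and $D\ge D_0$, for an absolute constant $D_0$. Hardness holds at masks with exactly one valid bracket.

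**Theorem 4.3 (Masking-rate threshold).** Mask each token of a length-$n$ word $z\in\mathsf{Dyck}_k$ independently with constant probability $\rho$.

1. If $\rho>1/2$, there is a rule that reads only $O(\log n)$ tokens around each mask and, for every $z$, returns all valid sets with probability at least $1-1/n$.
2. Let $0<\rho<1/2$ and $k\ge4$. Suppose that, for every sufficiently long $z$, a predictor gets the valid set of the last position wrong with probability at most $\rho^2(1-2\rho)^2/4$. Then every context-free language is recognized by a majority vote of polynomially many calls to the predictor. The calls have polynomial length, and each token in them depends on at most one input letter.

**Consequences for self-attention.** No hard-attention network solves any of the hard tasks above, since each encodes parity. No soft-attention network solves them unless $\mathsf{TC}^0=\mathsf{NC}^1$. For Theorems 4.1 and 4.3, such a network would put every context-free language in $\mathsf{TC}^0$. Theorem 4.2 classifies all but finitely many pairs $(k,D)$. Its hardness also applies to a model that only has to predict one valid token.

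**Running time.** The completable words form a context-free language, so Theorem 4.1 gives a hardest language in Greibach's sense, with an end marker. Any algorithm that fills in $\mathsf{Dyck}_2$ in time $\tau(n)$ recognizes every context-free language in time $\tau(O(n))+O(n)$.

## 5 Constructions

### 5.1 Every Seventh Token

A *switch* $\langle a|\bar b\rangle$ is a token that may be read as $a$ or as $\bar b$. A word of brackets and switches defines a relation on stacks, by taking all readings that do not fail. We first build a parser from switches over a large alphabet, and then encode it by masks.

**Lemma 5.1 (Long switches).** Let $U,V$ be nonempty words with no common symbol, and let $|V|=|U|+2s$ with $s\ge0$. There is a word $\langle U|\overline V\rangle$ whose only effects are to push $U$ or to pop $V$. Its switches all open in the first case and all close in the second.

*Proof.* Write $V=rV'$ with $|r|=s$, and put $m=|Ur|=|V'|$. Take
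$$U\,r\;t_1\cdots t_m\;\overline V,\tag{1}$$
where the switches spell $V'$ if they all open and $\overline{Ur}$ if they all close. These readings have the two required effects.

In any reading, the net effect of the switches is to pop $i$ symbols and then push $j$, with $i+j\le m$. If $i=m$, they all close. Otherwise part of $U$ remains, with $\max(s-i,0)+j$ symbols above it. The word $\overline V$ cannot pop a symbol of $U$, so this number is at least $|V|=m+s$. Hence $j=m$, and all switches open. ∎

**Lemma 5.2 (Encoding).** For any finite alphabet there is a fixed-length code $\kappa$ over $\{1,2\}$ such that every bracket and switch is simulated, on coded stacks, by a masked word. This word consists of seven-token cells, each with one mask in the middle. For a switch, one of the masks opens exactly when the switch opens.

*Proof.* Use distinct codewords
$$\kappa(a)=1\,2\,b_1\,2\,b_2\cdots2\,b_t,\qquad b_i\in\{1,2\},$$
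of a common odd length $m$. Replace $a$ by $\kappa(a)$ and $\bar a$ by $\overline{\kappa(a)}$. Replace $\langle a|\bar b\rangle$ by (1) with $U=\kappa(a)$, $V=\kappa(b)$ and $r$ empty.

We must exclude mixed readings again. In such a reading $i,j<m$, and $i+j$ is odd. After the $j$ new symbols are popped, the first $m-i$ symbols of $\kappa(a)$ are compared from the top with the first $m-j$ symbols of $\kappa(b)$. So the shorter prefix must be a suffix of the longer. Their lengths differ by an odd number. The initial $1$ of the shorter therefore meets an even position of the longer, which holds $2$. The reading fails.

Finally, replace each resulting switch and bracket by a cell:
$$\langle a|\bar b\rangle\mapsto 1\,\bar1\,a\,?\,\bar b\,1\,\bar1,
\qquad
\sigma\mapsto\sigma\,1\,2\,?\,\bar2\,\bar2\,\bar1.$$
The first mask must be $b$ or $\bar a$, giving the effect $a$ or $\bar b$. The second must be $2$, giving the effect $\sigma$. ∎

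**Rules.** Let $|q|=2$, let $|p|\ge2$ be even, and let the symbol $c$ occur in neither word. Define
$$\mathrm{Rule}_c(p\to q)=\langle cc|\overline p\rangle\,\langle q|\bar c\bar c\rangle.$$
This word has four possible effects:

- *Skip:* leave the stack unchanged.
- *Apply:* replace $p$ by $q$ at the top.
- *Call:* push $ccq$.
- *Return:* pop $ccp$.

Calls and returns are unwanted. We exclude them by the choice of grammar.

*Proof of Theorem 4.1.* Every context-free language without the empty word has a grammar in double Greibach normal form, in which each right-hand side begins and ends with a terminal (Rosenkrantz, 1967; Engelfriet, 1992). Take such a grammar for $L$, with start symbol $S$. Add a new symbol $S'$ that generates $\Sigma^+$ by the rules $S'\to a\mid ab\mid aS'b$.

Let $\hat\alpha$ be $\alpha$ with every symbol doubled. Listing all productions in any fixed order, put
$$g(a)=aa\prod_{A\to\alpha}\mathrm{Rule}_c(\hat\alpha\to AA).$$

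Between rule words, every $cc$ on the stack lies directly below a nonterminal. Pushing a terminal, skipping, applying and calling all preserve this property. A return needs $cc$ directly below the first symbol of some $\alpha$, which is a terminal. So returns never occur, and a call leaves $cc$ on the stack permanently.

Readings without calls are shift-reduce computations. Conversely, every bottom-up parse is such a reading: right-hand sides end in terminals, so at most one reduction follows each shift. Thus $g(w)$ can leave the stack $SS$ exactly when $w\in L$, and it can always leave $S'S'$.

With a new symbol $d$, take
$$u=\bar S\bar S,\qquad v=\mathrm{Rule}_d(S'S'\to SS)\,\bar S\bar S.$$
The first claim follows at once. In a balanced reading of $g(w)v$, the last rule can neither call nor return. It can always apply, and it can skip exactly when $w\in L$. Its first switch opens in a skip and closes in an application. Encoding $g,u,v$ by Lemma 5.2 finishes the proof. ∎

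### 5.2 Depth Four

Here we prove Theorem 4.2(2) for $k\ge6$. The remaining parts are in Appendix A.

At bounded depth, completability is a regular property, so the task is in $\mathsf{NC}^1$. For hardness we use Barrington's (1989) theorem: finding the image of $1$ under a product of permutations of $[5]$ is $\mathsf{NC}^1$-complete.

Let $D=4$ first. Call a stack $(x)$ *active*. Call a stack $(x,y,t)$ *parked in register $y$*, where $y\in\{1,2\}$. The following table lists all effects of four short words within the depth bound.

| Word | On $(x)$ | On $(x,y',t)$ |
|---|---|---|
| $\mathrm{store}_y=y\,?$ | unchanged, or $(x,y,t')$ for any $t'$ | unchanged |
| $\mathrm{load}_y=?\,\bar y$ | unchanged | unchanged, or $(x)$ if $y'=y$ |
| $\mathrm{move}_{a,b}=\bar a\,b$ | $(b)$ if $x=a$, else fails | $(x,y',b)$ if $t=a$, else fails |
| $\mathrm{wipe}=1\,1\,\bar1\,\bar1$ | unchanged | fails |

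Let $\Theta=\{(a_1,b_1),\dots,(a_r,b_r)\}$ be a transitive relation. Concatenate the rounds
$$\mathrm{store}_1\ \mathrm{move}_{a_i,b_i}\ \mathrm{load}_2\ \mathrm{store}_2\ \mathrm{load}_1\qquad(i=1,\dots,r),$$
replacing the final $\mathrm{store}_2\,\mathrm{load}_1$ by $\mathrm{wipe}$. We claim that this word acts on active stacks exactly as $\Theta$.

Say that a run *has moved* once it has passed a move while active. A run that is active just after $\mathrm{load}_2$ was either active during the preceding move or parked in register 2. Register 2 can only be entered just after an earlier $\mathrm{load}_2$. By induction, every such run has moved. So a run surviving the wipe has applied at least one pair of $\Theta$, and its total effect lies in $\Theta$ by transitivity.

Conversely, to apply $(a_j,b_j)$, stay active for move $j$. Spend each earlier move $i$ parked in register 1, and each later move $i$ parked in register 2, choosing the top symbol $a_i$ when parking. This proves the claim.

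For a five-element set $Y\subset[6]$, with $a\in Y$ and $b\in[6]\setminus Y$, the relation sending $a$ to $b$ and fixing the rest of $Y$ is transitive. Three such steps, $a\to6$, $b\to a$ and $6\to b$, transpose $a,b\in[5]$. Every permutation of $[5]$ therefore has a masked word. Pad these words to equal length with $1\bar1$.

Start with the opener $1$, append the words of the given permutations, and end with a mask. The unique valid bracket at this mask names the image of $1$.

For $D>4$, enclose the whole word in $3^{D-4}$ and $\bar3^{D-4}$. The table remains correct above this padding, because a load cannot pop type 3. ∎

### 5.3 Random Masks

We now prove Theorem 4.3(2). The reduction must write down a balanced word, and it has no control over the masks. We first design a template that is balanced by default. We then enlarge it until random masks behave predictably.

**Template.** A template is a word of brackets and symbols $Q(X)$. A *resolution* replaces each $Q(X)$ by a subsequence of $X\bar X$. For a word $q$, let $Q(q)$ be the concatenation of $Q$ over its symbols. Given a rule $p\to q$, where $p$ is one symbol, define
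$$G=c\,p\,Q(p)\,Q(c)\ \ \bar p\,q\ \ Q(c)\,Q(q)\,\overline q\,\bar c,$$
using a symbol $c$ that occurs in no other gadget.

Erasing all the $Q$'s makes $G$ balanced. Resolving those on the left to closers and those on the right to openers gives the effect $\bar p\,q$.

These are the only effects within a balanced resolution. If the first $c$ matches the last $\bar c$, the gadget is balanced. Otherwise, since arcs cannot cross, the first $c$ matches into the left $Q(c)$ and the last $\bar c$ into the right one. Both outer parts are then balanced, leaving $\bar p\,q$.

Take a grammar for $L$ in Chomsky normal form, and an input $w$ of length $\ell$. Use items $(A,i,j)$, for $0\le i<j\le\ell$, as stack symbols. The rules are
$$(A,i,j)\to(C,m,j)(B,i,m)\quad\text{for }A\to BC,\ i<m<j,$$
and $(A,i-1,i)\to\varepsilon$ for $A\to w_i$. When $A\to w_i$ is not a production, use a dummy left-hand side that no rule pushes. The shape of the rule list then depends only on $\ell$.

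Let $G_1,\dots,G_r$ be gadgets for this list, repeated $2\ell$ times. With $Z=(S,0,\ell)$, the template is
$$\mathcal T=Z\ G_1\cdots G_r\ Q(Z)\ \bar Z.$$

If $w\in L$, the gadgets can follow a leftmost derivation and empty the stack. Resolving the final $Q(Z)$ to $Z$ then gives a balanced word.

If $w\notin L$, no rule applies in a balanced resolution. Indeed, the first application removes $Z$, no rule restores it, and the suffix can pop only $Z$. So the gadgets would have to empty the stack, which would parse $w$. It follows that the first $Z$ matches the last $\bar Z$.

**Enlargement.** Replace each $Q(X)$ by $X\,H\,\bar X$. Call the resulting symbols *segments*, let $R$ be their number, and put $\lambda=1-2\rho$.

Give each pair $(X,j)$, for $j\in[R^3]$, a distinct *label* of a common length $t=O(\log R)$. A label is $123$ followed by a binary name, with bits written as $12$ and $13$. In a concatenation of labels, adjacent letters differ, and $23$ occurs only in the headers.

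The *codeword* of $X$ concatenates its $R^3$ labels and repeats every letter $K=2R^5$ times. Its length is $N=R^3tK$. Replace $X$ by this word of openers and $\bar X$ by the matching word of closers. Replace $H$ by the *reservoir*
$$(4\,\bar4)^M,\qquad M=\left\lceil\frac{\lambda N+2K}{2\rho^2}\right\rceil.$$
The result is a word $z(w)\in\mathsf{Dyck}_4$ of polynomial length. Each token depends on at most one letter of $w$.

The *deficit* of a set of positions is its number of visible tokens minus its number of masks. A codeword has deficit about $\lambda N$, and a reservoir has just enough fully masked pairs to absorb one codeword. Appendix B proves the precise statement.

**Lemma 5.3.** With probability $1-o(1)$ over the masks, both of the following hold.

1. In every enlarged $Q(X)$, the parts $XH$ and $H\bar X$ are each completable.
2. Every completion of the whole word yields a balanced resolution of $\mathcal T$. Whenever two symbols match in this resolution, the completion has an arc between their codewords.

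**Reading the answer.** Let $E$ be the event that:

- the last token of $z(w)$ is masked;
- the first token of the final enlarged $Q(Z)$ is masked;
- every nonempty prefix of the first codeword has positive deficit;
- every nonempty interval of the last codeword ending at position $n-1$ has positive deficit.

A walk that steps up with probability $1-\rho$ stays strictly positive forever with probability $\lambda$. The four conditions concern disjoint positions, so $\Pr[E]\ge\rho^2\lambda^2$. Assume $E$ and the conclusions of Lemma 5.3.

If $w\in L$, use part 1 to realize the parsing resolution, restoring all other masks to their original values. The two masks named in $E$ then match each other. All $k$ closers are valid at position $n$.

If $w\notin L$, part 2 gives every completion an arc between the first and last codewords. The partner $i$ of position $n$ must therefore lie in one of those codewords. A balanced interval inside a codeword has deficit at most zero, because its visible tokens all face the same way.

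If $i$ were in the last codeword, the balanced interval $[i+1,n-1]$ would be empty by $E$. But position $n-1$ is a visible closer, so this is impossible. Thus $i$ is in the first codeword. The balanced interval $[1,i-1]$ is empty by $E$, so $i=1$. This token is visible, and exactly one closer is valid at position $n$.

Conditioned on $E$, the predictor therefore decides membership with error at most $1/4+o(1)$. The conditional mask distribution depends only on $\ell$. A majority over $O(\ell)$ independent samples has error below $|\Sigma|^{-\ell}$, so some fixed samples work for every $w$ of length $\ell$. This proves Theorem 4.3(2). By averaging, one fixed sample also works for two thirds of all $w$, which gives the hard-attention lower bound when $L$ is parity. ∎

## 6 Discussion

Brackets are easy for next-token prediction because the stack operations are visible. Hiding a small fraction of them restores the full difficulty of context-free recognition. Claims that Transformers can process hierarchy therefore depend on the prediction task as well as on the language and the architecture.

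Our hard strings are constructed, even when their masks are random, and we make no claim about typical sentences. The remaining cases are finitely many pairs $(k,D)$, random masks of rate below $1/2$ with two or three types, and the critical rate $\rho=1/2$.

## References

- D. A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*.
- D. A. M. Barrington, C.-J. Lu, P. B. Miltersen, S. Skyum. 1998. Searching constant width mazes captures the AC⁰ hierarchy. *STACS*.
- N. Chomsky, M. P. Schützenberger. 1963. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*.
- J. Devlin, M.-W. Chang, K. Lee, K. Toutanova. 2019. BERT. *NAACL*.
- J. Engelfriet. 1992. An elementary proof of double Greibach normal form. *IPL*.
- S. Greibach. 1973. The hardest context-free language. *SIAM J. Comput.*
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*.
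- Y. Hao, D. Angluin, R. Frank. 2022. Formal language recognition by hard attention Transformers. *TACL*.
- J. Håstad. 1986. *Computational Limitations of Small-Depth Circuits*. PhD thesis, MIT.
- J. Hewitt, M. Hahn, S. Ganguli, P. Liang, C. Manning. 2020. RNNs can generate bounded hierarchical languages with optimal memory. *EMNLP*.
- S. Jerad, A. Svete, S. Hao, R. Cotterell, W. Merrill. 2026. Context-free recognition with Transformers. arXiv:2601.01754.
- H. Jiang, N. Haghtalab, L. Chen. 2026. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.
- H. Kamp. 1968. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA.
- F. Karlsson. 2007. Constraints on multiple center-embedding of clauses. *J. Linguistics*.
- J. Kim, K. Shah, V. Kontonis, S. Kakade, S. Chen. 2025. Train for the worst, plan for the best. *ICML*.
- R. McNaughton, S. Papert. 1971. *Counter-Free Automata*.
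- W. Merrill, A. Sabharwal. 2023. The parallelism tradeoff. *TACL*.
- N. Mündler, J. Dekoninck, M. Vechev. 2026. Constrained decoding of diffusion LLMs with context-free grammars. *ICLR*.
- T. Nogami, Y. Nakamura, T. Terauchi. 2026. Hardness of regular expression matching with extensions. arXiv:2601.03020.
- D. Rosenkrantz. 1967. Matrix equations and normal forms for context-free grammars. *JACM*.
- M. P. Schützenberger. 1965. On finite monoids having only trivial subgroups. *Information and Control*.
- A. Yang, D. Chiang, D. Angluin. 2024. Masked hard-attention Transformers recognize exactly the star-free languages. *NeurIPS*.
- S. Yao, B. Peng, C. Papadimitriou, K. Narasimhan. 2021. Self-attention networks can process bounded hierarchical languages. *ACL*.

## A Construction Details of Section 5.2

### A.1 Two Bracket Types

Use the symbols $1,\dots,5,f,g,c$, encoded by Lemma 5.2 with code length $m$. For a permutation $\pi$, encode
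$$f\ \prod_{p=1}^5\mathrm{Rule}_c\bigl(pf\to\pi(p)g\bigr)\ \bar g.$$
After each encoded rule, insert the unencoded word $1^{D-2m}\bar1^{D-2m}$.

Start from a stack holding one coded state. Before a rule, the height is $2m$, so a return is impossible. A call leaves height $4m$, and the inserted word then exceeds depth $D$. The flags $f,g$ force exactly one rule to apply. So the word acts as $\pi$, provided $D$ is at least the maximum height $D_0$ reached in its encoded skips and applications.

Pad these words to equal length. Start the product with $\kappa(1)$ and end it with $m$ masks. Their unique valid values encode the image of $1$. Additional bracket types make no difference, since an arc between two masks can always be given type 1. This completes Theorem 4.2(2). ∎

### A.2 Depth Three and One Bracket Type

For an even-length masked word $w$, let $M_w$ be its relation on stacks of even height, subject to the depth bound.

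**Lemma A.1.** If $D\le3$ or $k=1$, the powers of every $M_w$ are eventually constant.

*Proof.* Let $D\le3$, and split $w$ into consecutive pairs. Call a pair *free* if $D=3$ and it can be filled as $a\bar a$. If all pairs are free, $M_w$ is reflexive, so its powers increase and stabilize.

In the middle of any other pair, the height must be 1. The only other odd height is 3, and reaching it requires a push followed by its matching pop. Cut repetitions of $w$ at these middles. Each piece between consecutive cuts consists of one token, some free pairs, and one token. It defines a relation on one-symbol stacks.

Runs through a piece that never empty the stack do not inspect its bottom. Together they contribute either the identity relation or nothing.

For the other runs, let $\mathrm{first}(a)$ be the earliest pair boundary at which the stack $a$ can become empty, or $+\infty$ if there is none. Let $\mathrm{last}(b)$ be the latest boundary from which an empty stack can finish as $b$, or $-\infty$. An empty stack can remain empty across free pairs. So these runs contribute exactly
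$$\{(a,b):\mathrm{first}(a)\le\mathrm{last}(b)\}.$$

Each piece is therefore reflexive or a *chain relation*, meaning that its images of sets are totally ordered by inclusion. A product with a chain factor is a chain relation, so every product $T$ of pieces is again of one of these kinds. For any set $X$, the sets $XT$ and $XT^2$ are comparable. Hence $XT^j$ is monotone in $j\ge1$ and stabilizes. Finally, $M_w^{j+1}=PT^jQ$, where $T$ runs between corresponding cuts in consecutive copies of $w$, and $P,Q$ are the initial and final parts.

For $k=1$ we use planarity, in the spirit of Barrington et al. (1998). The heights reachable from one height form an interval in a parity class. While this interval is nonempty, each token moves each endpoint by a monotone map: one step up or down, clipped to the allowed heights of the new parity. Every orbit of a monotone map on a finite chain stabilizes. So the interval either becomes empty or stabilizes. ∎

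*Proof of Theorem 4.2(1).* By the lemma, the relations $M_w$ form a finite aperiodic monoid. Languages recognized by such monoids are first-order definable over the order of positions (Schützenberger, 1965; McNaughton and Papert, 1971).

Validity at $i$ is determined by the pair containing $i$ and the monoid elements before and after that pair. It is therefore a first-order property of $i$, once tokens are labelled by position parity. By Kamp's (1968) theorem, every such property is expressible with Boolean operations and the strict operators *since* and *until*.

As in Yang et al. (2024), each temporal operator takes one hard-attention head. For "$\varphi$ since $\psi$", attend to $j<i$ with score
$$j/n+2\,[\psi(j)\vee\neg\varphi(j)]$$
and read $\psi(j)$. *Until* is symmetric. Feed-forward blocks perform the Boolean operations and give the valid brackets equal large logits. ∎

## B Construction Details of Section 5.3

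We prove Lemma 5.3. Implicit constants depend on $\rho$. Since $K^2/N=2R^2/t$, Hoeffding's inequality and a union bound give the following with probability $1-o(1)$. Every interval $I$ within a codeword satisfies
$$\bigl|\operatorname{def}(I)-\lambda|I|\bigr|<\lambda K/2,\tag{2}$$
and the number $P$ of fully masked pairs $4\bar4$ in every reservoir satisfies
$$\lambda N+K\le2P\le\lambda N+3K.\tag{3}$$

### B.1 Absorbing a Codeword

Scan an opening codeword from an empty stack. Let each mask close if the stack is nonempty, and open otherwise. After the last empty stack, one token opens and all later masks close. The final height is therefore at most $1+\lambda N+\lambda K/2\le2P$. It is even because $N$ is even.

Use fully masked reservoir pairs to close this stack, and restore the other pairs to $4\bar4$. This completes $XH$. The case $H\bar X$ is its mirror image, which proves part 1.

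### B.2 Extracting a Resolution

Fix a completion. Call an arc *visible* if neither end is masked, and call a set of positions *closed* if it is a union of arcs. A closed set without visible arcs has deficit at most zero. So (2) gives:

> $(*)$ A closed union of at most two codeword intervals that has no visible arc contains fewer than $K$ tokens.

For two segments joined by arcs, take in each the smallest interval containing all ends of those arcs. These two intervals form their *band*. Since arcs do not cross, bands are closed and pairwise disjoint. On either side of a band, the stretch between consecutive ends of its joining arcs is balanced. So is each *gap*, a maximal interval of a segment outside all bands.

The *offset* of a token is counted from the left in an opening codeword and from the right in a closing codeword.

**Step 1: small pieces.** Each gap in a codeword is shorter than $K$, by $(*)$. If a band joins an opening codeword to an earlier segment, its interval in that codeword is also shorter than $K$. Indeed, all visible tokens of that interval must match masks within it, and (2) applies. The same holds for a closing codeword joined to a later segment.

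**Step 2: bands between codewords.** Call such a band *long* if one side has at least $(2t+2)K$ tokens. By $(*)$, a long band has visible arcs, so it joins an opening codeword to a later closing codeword. List its visible arcs from the outside inward. Again by $(*)$, fewer than $K$ band tokens lie between consecutive visible arcs, before the first, or after the last.

Each letter of a label was expanded to a run of $K$ tokens, so these arcs skip no run. Adjacent runs have different types, while the ends of an arc have the same type. The two sides therefore change runs simultaneously and spell the same string of at least $2t$ letters.

This string contains a whole label, which identifies both the symbol $X$ and the location in its codeword. Hence a long band joins $X$ to $\bar X$, and its two intervals of offsets have symmetric difference at most $4K$.

**Step 3: reservoirs.** Consider a band between a codeword interval $I$ and a reservoir interval $J$. Suppose $\mu$ masks and $\nu$ visible tokens of $J$ are matched into $I$. Codewords contain no type 4. Thus every visible token of $I$ matches a mask, and the $\nu$ visible tokens use up masks of $I$. This gives
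$$\operatorname{def}(I)\le\mu-\nu.$$

The $\mu+\nu$ endpoints are separated by balanced stretches, so their positions in the reservoir alternate in parity. Couple each odd endpoint with the next even one, leaving at most two uncoupled.

Suppose both endpoints of a couple are masks. The position just after the first originally held $\bar4$. It is either the second endpoint or the opener of a balanced stretch, so it too is masked. The couple thus accounts for a fully masked pair. If $J$ contains $P_J$ such pairs, it follows that $\mu-\nu\le2P_J+2$.

Summing over the reservoir's bands with codewords, and using (2) and (3), gives
$$\sum|I|\le N+O(RK).\tag{4}$$

Call the two codewords in a reservoir's enlarged $Q$ its *own* codewords, and all others *foreign*. Suppose the reservoir has an arc leaving this $Q$ to the left. Its own opening codeword lies under that arc, so it has bands only with the reservoir and with earlier segments. By Step 1, all but $O(RK)$ of its tokens lie in its band with the reservoir. By (4), only $O(RK)$ tokens of foreign codewords lie in bands with this reservoir. An arc leaving to the right gives the same conclusion. With neither kind of arc, there are no such tokens.

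**Step 4: a common offset.** Call an offset *bad* if, in some codeword, it lies in any of the following:

- a gap;
- a band between codewords that is not long;
- a long band whose other side does not contain that offset;
- a band with a reservoir to which the codeword is foreign.

Steps 1–3 bound the number of bad offsets by $O(R^2tK)$. As $N=R^3tK$, some offset $s$ is not bad when $R$ is large.

Delete each codeword whose token at offset $s$ lies in the band with its own reservoir. The remaining codewords form a resolution of $\mathcal T$. Each belongs to exactly one long band that contains $s$ on both sides. These bands pair $X$ with a later $\bar X$ and do not cross. So the resolution is balanced, and its matched codewords are joined by arcs. This proves part 2. ∎

## C Masking Rates Above One Half

We prove Theorem 4.3(1). The *surplus* of a word is the negative of its deficit. To *cancel* is to delete an adjacent pair $a\bar a$, $a\,?$ or $?\,\bar a$. Cancellation never lowers the surplus, and a word is completable if it cancels to a completable word.

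**Lemma C.1.** Suppose some filling of $y$ is a factor of a balanced word. Then $y$ cancels to $u\,?^\beta v$, where $u$ consists of visible closers, $v$ consists of visible openers, and $\beta$ is at least the surplus of $y$.

If $u$ is nonempty, the filling has an unmatched closer, and $y$ has a prefix of negative surplus and length at least $|u|$. The symmetric statement holds for $v$.

*Proof.* By induction on nesting, each balanced factor of the filling cancels to an even number of masks. Indeed, once the inside of an arc consists of masks, its visible ends cancel with neighboring masks or with each other.

After these cancellations, the visible tokens left are unmatched closers followed by unmatched openers. Cancel $?\,\bar a$ and $a\,?$ for as long as possible to obtain the stated form. The bound on $\beta$ holds because surplus never falls.

No cancellation straddles a surviving token. So the prefix of $y$ ending at the last token of $u$ cancels to $u$, and it must have had negative surplus. ∎

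Let $x$ be the masked version of $z$, and put $\gamma=\rho-1/2$. By Hoeffding's inequality, there is $K=O(\log n)$ such that, with probability at least $1-1/n$, every interval of length $j\ge K$ has surplus at least $\gamma j+2$.

Let $x'$ be $x$ with a candidate bracket placed at mask $i$. Every such interval of $x'$ still has surplus at least $\gamma j$. In particular, Lemma C.1 always gives $|u|,|v|<K$ on factors of $x'$.

Consider the window of radius $\lceil K+2K/\gamma\rceil$ around $i$. Accept the candidate if this window of $x'$ has a filling that is a factor of a balanced word. If the window reaches position 1, also require no unmatched closer. If it reaches position $n$, require no unmatched opener.

Every valid bracket passes this test, and the test is exact when the window is the whole word. For the remaining case, suppose the candidate passes. At each end of the window that is not an end of the word, remove the prefix or suffix of minimum surplus. Each removed part is shorter than $K$.

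The remainder $y$ contains $i$ and has length at least $2K/\gamma$. If its left end was trimmed, all its prefixes have nonnegative surplus. Otherwise its filling has no unmatched closer. The symmetric statements hold on the right. By Lemma C.1, $y$ cancels entirely to masks, and there are at least $2K$ of them.

The part of $x'$ before $y$ is a masked prefix of $z$. It cancels to masks followed by fewer than $K$ openers. The part after $y$ similarly cancels to fewer than $K$ closers followed by masks. The masks from $y$ cancel these openers and closers, leaving an even number of masks. Hence $x'$ is completable and the candidate is valid. ∎
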